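# Hidden Variables under Maximum Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum entropy model of the tables of a Bayesian network is in general not the distribution of the network. A common reply to such failures is that background knowledge has been left out. We study what knowledge about hidden variables can achieve. For knowledge given by rational linear equations and positive prior weights, we prove two characterizations. First, let $F$ be the entropy $H$ of at least three visible outcomes plus a function analytic on the closed simplex. Maximizing $F$ is maximum entropy with hidden variables iff $F-\varepsilon H$ is concave for some $\varepsilon>0$ and the scoring rule of $F$ consists of logarithms of algebraic functions. Second, near a compact convex set of strictly positive input distributions, the maps to strictly positive output distributions that maximum entropy can compute are exactly the analytic algebraic ones. Despite this power, the causality problem remains. If two non-adjacent variables have a common child, then every fixed finite set of background conditionals, even with arbitrary real numbers, fails to recover the network for almost all tables.

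## 1 INTRODUCTION

Lukasiewicz [13] showed that the distribution of a Bayesian tree is the maximum entropy model of its tables. For general networks this fails, which is the *causality problem* of Pearl [16] and Hunter [11]. Even on a chain with incomplete tables, the probability selected for a cause depends on the mechanism of its effects [13, Example 3.1].

One response is to change the principle. Sequential maximum entropy [13] does so, as do the causal principle studied by Janzing [12] and the semantics of probabilistic dependency graphs [19].

Another response is to keep the principle and enlarge the knowledge. Hunter [11] adds counterfactuals, and Paris and Vencovská [15] trace alleged counterexamples to knowledge that was not stated. Since maximum entropy depends on the language [8], added variables do change its answers. This raises the question of *which ways of selecting a distribution are ordinary maximum entropy in a larger language*.

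One restriction is familiar: under rational linear constraints, maximum entropy models solve polynomial equations (see [7], and [21] for matrix scaling). To our knowledge, no general converse was known. The difficulty is that linear constraints act in both directions. A hidden variable that depends on the visible distribution also pulls that distribution towards the places where its own entropy is large.

The closest results concern other problems. Helton and Nie [9] represent convex semialgebraic sets with positively curved boundary as projections of semidefinite constraints, and Theorem 4.1 below is an analogue for entropy. Huh [10] describes the maximum likelihood estimators that are rational functions. Latent maximum entropy [22] also uses hidden variables, but with nonlinear constraints.

Call a finite system of rational linear equations on hidden states, together with positive prior weights, a *linear theory*. Our results are the following.

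- Among the objectives $H+\Phi$ with $\Phi$ analytic on the closed simplex, on at least three outcomes, we characterize those whose maximization is maximum entropy under a linear theory (Theorem 4.1). Hidden variables can even subtract entropy, up to a sharp threshold (Example 5.2).
- Every strictly positive analytic algebraic map on the closed simplex is computed by a linear theory that leaves the selected input distribution undisturbed (Theorem 4.2).
- Near compact convex sets of strictly positive inputs, a strictly positive map is computed by a linear theory iff it is analytic and algebraic (Theorem 4.3).
- If two non-adjacent variables have a common child, then every finite set of background conditionals that does not depend on the tables fails to recover the network for almost all tables (Theorem 3.1).

Section 2 fixes the notation. Section 3 treats the causality problem, and Section 4 the expressive power of hidden variables. Examples follow in Section 5, and open questions in Section 6. The appendix contains all proofs.

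## 2 TECHNICAL PRELIMINARIES

### 2.1 CONDITIONALS AND NETWORKS

Let $U$ be a finite set of *visible* variables, each with a finite domain of at least two values. Let $\Omega=\{1,\dots,n\}$ be their atomic events. We write $\Delta$ for the simplex of distributions on $\Omega$, and $\Delta^\circ$ for its strictly positive part. Neighborhoods and interiors are taken in the hyperplane $\sum_\omega p_\omega=1$.

We use the point, interval, and convex conditionals $(d|c)[r]$, $(d|c)[l,u]$, and $(X|c)[K]$ of [13]. They hold vacuously when $c$ has probability zero. Each is a finite system of homogeneous linear inequalities, so the models of a finite set $KB$ of conditionals form a polytope. Conversely, every polytope in $\Delta$ is a convex conditional if $U$ is read as one variable. The model of $KB$ with the greatest entropy $H$ is its *ME-model* $Pr_{ME}[KB]$.

For a directed acyclic graph $D$ on $U$ and tables $\theta$, let $KB_\theta$ be the point conditionals that state the tables. Their product is the network distribution $Pr_D[KB_\theta]$. A credal network has a polytope of distributions in place of each table row. Its *sequential ME-model* is the product of the rows of greatest entropy [13, Theorem 4.5].

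### 2.2 LINEAR THEORIES

A *linear theory* $T=(S,v,A,c)$ consists of a finite set $S$ of states, a map $v:S\to\Omega$, a rational matrix $A$, and real weights $c_s>0$. Its *models* are the distributions $P$ on $S$ with $AP=0$. We write $vP$ for the visible marginal of $P$, and put

$$H_c(P)=-\sum_s P_s\log\frac{P_s}{c_s},\qquad V_T(p)=\max\{H_c(P)\mid AP=0,\ vP=p\}.$$

The unique maximizer is denoted $P_T(p)$. From a polytope $K\subseteq\Delta$, the theory *selects* the visible marginal of the best model with $vP\in K$, if there is such a model. This marginal is the maximizer of $V_T$ on $K$.

Every finite set of point conditionals with rational numbers, over $U$ and further variables, is a linear theory with $c=1$. Conversely, linear theories stay within the language of [13].

**Proposition 2.1** *For every linear theory $T$, there is a finite set $BK$ of point conditionals, with real numbers, over $U$ and hidden variables, such that the following holds for every $KB$ over $U$. The set $BK\cup KB$ is satisfiable iff $T$ selects a model of $KB$, and this model is then the visible marginal of $Pr_{ME}[BK\cup KB]$.*

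### 2.3 SCORES AND NASH FUNCTIONS

For an objective $F$ on $\Delta$, we write $\partial_\omega F$ for the partial derivatives of its extension $F(tp)=tF(p)$, and call them its *scores*. Thus $F=\sum_\omega p_\omega\partial_\omega F$ and $\partial_\omega H=-\log p_\omega$. For concave $F$, the scores form the associated proper scoring rule.

A function on a connected open set is a *Nash function* iff it is real analytic and satisfies a nonzero polynomial equation $g(p,f(p))=0$ with real coefficients [3].

**Proposition 2.2** *For every linear theory $T$, the function $V_T$ is continuous on its domain, and $V_T-H$ is concave. On the interior of the domain, $V_T$ is analytic, and $P_T$ and all $\exp(\partial_\omega V_T)$ are Nash.*

## 3 THE CAUSALITY PROBLEM

We first ask whether the meaning of the graph can be written down once and for all as background knowledge.

### 3.1 BAYESIAN NETWORKS

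Let $BK$ be a finite set of conditionals over $U$ and finitely many hidden variables with finite domains. We say that $BK$ *recovers* the tables $\theta$ iff $BK\cup KB_\theta$ is satisfiable and its ME-model has the visible marginal $Pr_D[KB_\theta]$. Here $BK$ may contain all three kinds of conditionals and arbitrary real numbers. It may depend on $D$ and the domains, but not on $\theta$.

Background knowledge turns out to be either unnecessary or insufficient.

**Theorem 3.1** *If any two variables with a common child are adjacent in $D$, then $BK=\emptyset$ recovers all tables. Otherwise, for every $BK$, the tables recovered by $BK$ form a set of Lebesgue measure zero.*

The first part is the familiar extension of [13, Theorem 3.1]. The second rests on a transcendence argument. It also excludes background knowledge tailored to an arbitrarily small open set of tables.

### 3.2 CREDAL NETWORKS

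Bayesian networks are special credal networks, so we obtain the following.

**Corollary 3.2** *If two non-adjacent variables of $D$ have a common child, then no $BK$ makes the visible marginal of $Pr_{ME}[BK\cup KB]$ equal to the sequential ME-model for all credal networks $(D,KB)$.*

It matters that $BK$ does not contain the numbers of the network. Following Hunter's idea [11, 12], introduce one hidden variable per table row, constrain its distribution to the polytope of that row, and let each visible variable copy the hidden variable indicated by its parents. The ME-model makes the hidden variables independent, each of greatest entropy, and so yields the sequential ME-model. By Theorem 3.1, some such restatement of the numbers is unavoidable.

## 4 EXPRESSIVE POWER

We now turn to converses of Proposition 2.2.

### 4.1 MAIN IDEAS

Consider a random experiment whose outcome probabilities $z_s(p)$ are Nash functions of $p$. We treat its entropy $-\sum_s z_s\log z_s$ as a formal expression, in which the logarithm only turns products into sums and constants into zero. If this expression can be rewritten as $-\sum_\omega p_\omega\log q_\omega$, then comparing coefficients gives linear equations under which $z(p)$ is optimal. The task is thus to write a given objective as a formal entropy. This takes three steps.

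1. We simulate positive Nash functions by experiments that call themselves with small probability. The use of Pólya's theorem and of recursion to simulate coins comes from Mossel and Peres [14]. Doubling the experiments in the right way cancels their pull on the input exactly.
2. We show that every formal expression satisfying a differential identity is a difference of conditional entropies. This adapts Cathelineau's relation between entropy and differentials [5].
3. We remove the negative terms by the method of pure states [4, 6]. Each pure state is attached to a point of $\Delta$ and obeys a minimum principle there, so that concavity of the objective suffices. Related additive functionals of experiments, for finitely many parameter values, are studied in [18].

### 4.2 SELECTION PRINCIPLES

Our main result says that, for analytic modifications of entropy, the restrictions in Proposition 2.2 are the only ones.

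**Theorem 4.1** *Let $n\ge3$ and $F=H+\Phi$, where $\Phi$ is real analytic on a neighborhood of $\Delta$. The following are equivalent:*

*(a) There is a linear theory that selects a maximizer of $F$ from every nonempty polytope $K\subseteq\Delta$.*

*(b) There are a linear theory $T$ and a rational $N>0$ with $V_T=N\cdot F$ on $\Delta$.*

*(c) $F-\varepsilon H$ is concave for some $\varepsilon>0$, and all $\exp(\partial_\omega F)$ are Nash on $\Delta^\circ$.*

*The equivalence of (b) and (c) also holds for $n=2$.*

### 4.3 ONE-WAY INFLUENCE

Let $Y$ be a further variable with a finite domain. We say that $T$ *computes* a map $f$ at $p$ iff $Y$ is a function of the state and has the distribution $f(p)$ under $P_T(p)$.

**Theorem 4.2** *Let $f$ be a Nash map from a neighborhood of $\Delta$ to the strictly positive distributions of $Y$. Then some linear theory $T$ computes $f$ at every $p\in\Delta$, and $V_T$ is a positive multiple of $H$.*

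For every satisfiable $KB$ over $U$, this theory selects $p=Pr_{ME}[KB]$, as if it were absent, and gives $Y$ the distribution $f(p)$. A single global maximization thus behaves like two sequential steps.

On smaller domains, we obtain an exact characterization.

**Theorem 4.3** *Let $\Theta\subseteq\Delta^\circ$ be nonempty, compact, and convex. Let $f$ map a neighborhood of $\Theta$ to the strictly positive distributions of $Y$. Some linear theory computes $f$ on a neighborhood of $\Theta$ iff $f$ is Nash on a neighborhood of $\Theta$.*

The next corollary contrasts with Theorem 3.1. Once the numbers in a knowledge base are repeated as the biases of hidden coins, maximum entropy can imitate any strictly positive Nash selection.

**Corollary 4.4** *Let $KB_r$ be sets of conditionals over $U$, indexed by a compact box $\Theta\subseteq(0,1)^k$. Let $r\mapsto p_r\in\Delta^\circ$ be Nash near $\Theta$, with $p_r$ a model of $KB_r$ for all $r\in\Theta$. Then there is one finite set $BK$ of point conditionals, whose hidden variables include binary $C_1,\dots,C_k$, such that for all $r\in\Theta$ the ME-model of*
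$$BK\ \cup\ KB_r\ \cup\ \{(C_j{=}1|\top)[r_j]\mid 1\le j\le k\}$$
*has the visible marginal $p_r$.*

## 5 EXAMPLES

The first example shows the cancellation behind Theorem 4.2 in a small case.

**Example 5.1** Let $X$ be a visible bit of bias $p$, and let $Y$ be an output bit of bias $t$. A *trial* $Z$ consists, with probability $3/4$, of one bit of bias $p$, and otherwise of two bits, each of bias $t$. We require $Y$ to be the conjunction of the bits of the trial. All these requirements are rational linear equations. They imply
$$H(Z)\le \text{const}+\tfrac34H(X)+\tfrac12H(Y),$$
with equality iff the two bits are independent. Now take two trials $Z,Z'$ with the same output $Y$. Then
$$H(X,Z,Z')\le H(X)+H(Z)+H(Z')-H(Y)\le\text{const}+\tfrac52H(X).$$
The term $H(Y)$ has cancelled. Equality is attainable, and it forces $t=\frac34p+\frac14t^2$. So the theory computes $t=2-\sqrt{4-3p}$ without affecting the selection of $p$.

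**Example 5.2** Let $Q$ be a channel with strictly positive rational entries, let $\lambda>0$ be rational, and put $F(p)=H(p)-\lambda H(Qp)$. The functions $\exp(\partial_\omega F)=p_\omega^{-1}\prod_j(Qp)_j^{\lambda Q_{j\omega}}$ are Nash. Let
$$\eta=\sup_{p\ne q\in\Delta^\circ}\frac{\mathrm{KL}(Qp\,\|\,Qq)}{\mathrm{KL}(p\,\|\,q)}$$
be the contraction coefficient of $Q$ [1]. By the tangent criterion for concavity, $F-\varepsilon H$ is concave iff $\lambda\eta\le1-\varepsilon$. Hence a positive rational multiple of $F$ equals some $V_T$ iff $\lambda\eta<1$.

**Example 5.3** For $n\ge3$ and $\lambda\neq0$, no linear theory reproduces the maximization of $H(p)-\lambda\sum_\omega p_\omega^2$, however small $\lambda$ is. The exponentials of its scores are transcendental.

## 6 SUMMARY AND OUTLOOK

We characterized the analytic modifications of entropy that linear theories can produce, and the strictly positive maps that they can compute near compact convex sets of strictly positive inputs. We also showed that fixed background conditionals recover almost no tables once two non-adjacent variables share a child.

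Three questions remain open. The proof of Theorem 4.1 gives no bound on the number of hidden states. The theorem does not cover objectives with further singularities on the boundary, such as signed sums of marginal entropies. Finally, the characterizations of Section 4 do not cover background inequalities or general irrational coefficients.

## A PROOFS

### A.1 RESULTS FROM THE LITERATURE

**(AM)** (Artin and Mazur, see [3, Theorem 8.4.4].) Let $f$ be a Nash map on a connected open semialgebraic set. Then there are a Nash map $y=(y_1,\dots,y_k)$ on this set, whose components include those of $f$, and a polynomial map $g$, such that $g(p,y(p))=0$ and $J(p)=\frac{\partial g}{\partial y}(p,y(p))$ has rank $k$ for all $p$.

**(P)** (Pólya [17].) A homogeneous polynomial that is positive on $\Delta$ has only positive coefficients after multiplication by a high power of $\sum_\omega p_\omega$. Hence polynomials $\beta_i$ that are positive on $\Delta$ and sum to $1$ there can be simulated as follows: draw finitely many independent samples from $p$, and then output $i$ with a positive probability that depends only on the samples.

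**(EHS)** (Effros, Handelman, and Shen [6], see also [4].) Let $I_+$ be a convex cone in a $\mathbb Q$-vector space $I$. Let $u\in I_+$ be such that every $\xi\in I$ satisfies $Nu\pm\xi\in I_+$ for some $N\in\mathbb N$. A *state* of $I$ is a $\mathbb Q$-linear $\varphi:I\to\mathbb R$ with $\varphi(I_+)\ge0$ and $\varphi(u)=1$. It is *pure* iff it is an extreme point of the set of states. If $\varphi(\xi)>0$ for all pure states, then $\xi\in I_+$.

**(Ax)** (Ax [2].) Let $y_1,\dots,y_k$, with $k\ge1$, be analytic on an interval and $\mathbb Q$-linearly independent modulo constants. Then $\mathbb R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb R$.

### A.2 PROOFS FOR SECTION 2

**Proof of Proposition 2.1.** Introduce a variable $Z$ with domain $S$ and the conditionals $(v(s)|Z{=}s)[1]$. Scale each row $a$ of $A$ so that $|a_s|\le\frac12$. For this row, introduce a bit $E$ with $(E{=}1|Z{=}s)[\frac12+a_s]$ and $(E{=}1|\top)[\frac12]$. These conditionals restrict the distribution $P$ of $Z$ exactly by $AP=0$.

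Add one more variable with a large domain. Prescribe its distribution given each $s$ so that the entropies of all these variables given $s$ sum to $\log c_s$ plus a common constant. For fixed $P$, the joint entropy is greatest when they are independent given $Z$. It then equals $H_c(P)$ plus this constant. □

**Lemma A.1** *Fix $S,v,c$. Let $W\subseteq\mathbb R^S$ be a subspace with $v(W)=\mathbb R^n$, let $\sigma:\mathbb R^n\to W$ be a linear right inverse of $v$, and put $W_0=W\cap\ker v$. Let $O$ be the open set of marginals of strictly positive distributions in $W$. For $p\in O$, let $P(p)$ maximize $H_c$ among the distributions in $W$ with marginal $p$, and let $V(p)$ be the maximum. Then $P(p)$ is the unique strictly positive solution of*
$$P\in\sigma p+W_0,\qquad \log(P/c)\perp W_0.\tag{1}$$
*It is analytic in $p$. Moreover, $V$ is strictly concave and $\partial_\omega V=-\sigma e_\omega\cdot\log(P/c)$. If $W$ is a rational subspace, then $P$ and all $\exp(\partial_\omega V)$ are Nash.*

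**Proof.** The maximizer is strictly positive, because $-t\log t$ has infinite slope at $0$. The system (1) is its first-order condition. The implicit function theorem applies, since $\operatorname{diag}(1/P)$ is positive definite on $W_0$.

The function $H_c(P)-H(vP)$ is a conditional entropy plus a linear term, and so is concave. Hence $V-H$ is concave, and $V$ is strictly concave. The homogeneous extension of $H_c$ has the gradient $-\log(P/c)$, and $\partial P/\partial p_\omega\in\sigma e_\omega+W_0$. This gives the scores.

If $W$ is rational, choose $\sigma$ rational and an integer basis of $W_0$. Then (1) is a polynomial system, and $\exp(\partial_\omega V)$ is a product of rational powers of the $P_s/c_s$. □

**Proof of Proposition 2.2.** Concavity of $V_T-H$ follows as above. The function $V_T$ is concave and upper semicontinuous on a polytope, hence continuous [20, Theorem 10.2]. Delete the states that have probability zero in all models. Every interior point of the domain is then the marginal of a strictly positive model [20, Theorem 6.6]. Apply Lemma A.1 to $W=\ker A$. □

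### A.3 PROOF OF THEOREM 3.1

**Lemma A.2** *In Lemma A.1, let $c=1$ and $y(r)=\log P(p_0+re)$, where $e\ne0$ and $p_0+re\in O$ for $r$ in an open interval. If $s_0,s_1\in\mathbb R^S$ satisfy $(s_0+rs_1)\cdot y(r)=0$ identically, then $s_1\cdot y(r)$ is constant.*

**Proof.** Let $W_1=\{s\in\mathbb R^S\mid s\cdot y\text{ is constant}\}$. It contains $W_0$. Put $m=|S|$, $k=\dim W_1$, and $k_0=\dim_{\mathbb Q}(W_1\cap\mathbb Q^S)$.

The curve $P=e^y$ lies in a translate of $W_1+\mathbb R\sigma e$. It also satisfies $k_0$ equations $\prod_sP_s^{\nu_s}=\text{const}$, with independent integer vectors $\nu\in W_1$. The differentials of these equations are independent of the equations of the translate. Indeed, for $0\ne\nu\in W_1$, the vector $(\nu_s/P_s)_s$ has positive inner product with $\nu$, and so is not orthogonal to $W_1$. By the Jacobian criterion, $\mathbb R(P)$ has transcendence degree at most $k+1-k_0$. This field contains $r$.

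Suppose $s_1\notin W_1$. Then $y$ satisfies $k+1$ independent affine equations over $\mathbb R(P)$. Hence $\mathbb R(P,y)$ has transcendence degree at most
$$(k+1-k_0)+(m-k-1)=m-k_0.$$
But modulo constants, the $y_s$ span a $\mathbb Q$-space of dimension $m-k_0\ge1$. This contradicts (Ax). □

**Proof of Theorem 3.1.** Order the variables $X_1,X_2,\dots$ consistently with $D$, and write $p_\theta=Pr_D[KB_\theta]$. The *family* of a variable consists of itself and its parents.

In the first case, the parents of each variable lie in the family of the last of them. By induction, the tables determine the distribution of every family. So $\sum_iH(X_i|\mathrm{pa}(X_i))$ is the same for all models. It bounds their entropy, and $p_\theta$ attains it.

In the second case, let $X_a,X_b$ with $a<b$ be non-adjacent parents of $X_j$. It suffices to consider strictly positive tables. Let $\theta$ be recovered, with ME-model $P$. Let $S$ be the support of $P$. Let $W\subseteq\mathbb R^S$ be the subspace on which those inequalities of $BK$ that are tight at $P$ hold with equality. There are finitely many pairs $(S,W)$, so we fix one.

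If $v(W)\ne\mathbb R^n$, then a fixed nonzero linear form vanishes at $p_\theta$. This is a nontrivial polynomial condition on $\theta$, since every point mass is a network distribution. It defines a null set.

Otherwise Lemma A.1 applies. The model $P$ is locally optimal among the distributions in $W$ with marginal $p_\theta$, so $P=P(p_\theta)$. Let $w\in\mathbb R^n$ have sum zero and satisfy the homogeneous equations of $KB_\theta$. Then $P\pm t\sigma w$ is a model of $BK\cup KB_\theta$ for small $t$. Hence
$$\sigma w\cdot\log P(p_\theta)=0.\tag{2}$$

Fix an instantiation $\pi$ of the parents of $X_j$. Let $x$ be an instantiation of $X_1,\dots,X_b$ that is consistent with $\pi$. Choose other values for $X_a$ and $X_b$, and let $x^a,x^b,x^{ab}$ arise from $x$ by substituting the first, the second, or both. Put
$$w_x(\theta)=(\delta_x-\delta_{x^a}-\delta_{x^b}+\delta_{x^{ab}})\cdot\prod_{i>b}\theta_i ,$$
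where $\theta_i$ is the table of $X_i$. The bracket has zero marginal on every set of variables that omits $X_a$ or $X_b$. This includes the families of $X_1,\dots,X_b$. The equations of the later tables hold by construction. So (2) holds for every $w_x(\theta)$.

These equations are analytic on the open set $\{\theta\mid p_\theta\in O\}$. If their common zeros have positive measure, then they all hold on a nonempty open set. Within this set, vary only the row $\pi$ of $X_j$, by moving mass $r$ between two values. Then $p_\theta=p_0+re$ with $e\ne0$, and $w_x=w_x^0+rw_x^1$.

Among $x,x^a,x^b,x^{ab}$, only $x$ is consistent with $\pi$. Hence $e=\sum_xp_\theta(x)\,w_x^1$, where the probabilities $p_\theta(x)$ do not depend on $r$. By Lemma A.2, each $\sigma w_x^1\cdot\log P$ is constant in $r$. So $\frac{d}{dr}V(p_0+re)=-\sigma e\cdot\log P$ is constant, which contradicts strict concavity. □

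### A.4 EXPERIMENTS AND THEIR SYMBOLS

Let $R$ be the ring of germs of Nash functions along $\Delta$, and let $R_+$ be its elements that are strictly positive on $\Delta$. The ring $R$ is closed under differentiation, and $R_+$ under rational powers.

Let $G$ be the multiplicative group of the functions $p^\gamma a$, with $\gamma\in\mathbb Z^n$ and $a\in R_+$, modulo positive constants. It is torsion-free. A *symbol* is an element of the $R$-module $M=R\otimes_{\mathbb Z}G$. We write $a[b]$ for $a\otimes b$. Thus $[bb']=[b]+[b']$, and $[b]=0$ for constant $b$.

A *mass* is a function $p^\gamma a$ with $\gamma\in\mathbb N^n$ and $a\in R_+$, where exponents may be zero. An *experiment* is a finite family $z=(z_s)$ of masses with sum $1$. It is *positive* iff all $z_s\in R_+$. Its symbol is
$$h(z)=-\sum_sz_s[z_s].$$
One sample from $p$ has the symbol $u=-\sum_\omega p_\omega[p_\omega]$. Constant experiments have the symbol $0$. If we run an experiment $y$ and, on outcome $i$, an experiment $z^i$, then the composite has the symbol
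$$h(y)+\sum_iy_i\,h(z^i).\tag{3}$$
In particular, symbols add under independent products.

We say that $z$ *refines* $y$ iff $y$ arises from $z$ by merging outcomes. If $y$ is positive, then $z$ is a composite as in (3). Running the second stage twice independently gives the *doubling* of $z$ over $y$. It refines $y$ and has the symbol $2h(z)-h(y)$.

**Lemma A.3** *Let $z=(z_s)_{s\in S}$ be an experiment that refines a sample from $p$ through $v:S\to\Omega$. Suppose that $h(z)=-N\sum_\omega p_\omega[q_\omega]$, with masses $q_\omega$ and rational $N$. Then some linear theory $T=(S,v,A,c)$ has $P_T(p)=z(p)$ on $\Delta$ and $V_T=-N\sum_\omega p_\omega\log q_\omega$ on $\Delta^\circ$.*

**Proof.** The $z_s$ and $q_\omega$ generate a free abelian subgroup of $G$. Choose functions $b_l$ that represent a basis. There are rationals $A_{ls}$ and constants $c_s>0$ with
$$\log z_s-N\log q_{v(s)}=\log c_s+\sum_lA_{ls}\log b_l\quad\text{on }\Delta^\circ.$$
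The hypothesis says that $\sum_l\big(\sum_sA_{ls}z_s\big)[b_l]=0$. The $[b_l]$ are linearly independent over $R$, since $R$ is flat over $\mathbb Z$. Hence $Az(p)=0$.

For $p\in\Delta^\circ$ and every model $P$ with $vP=p$, the displayed identity gives
$$H_c(P)=-N\sum_\omega p_\omega\log q_\omega(p)-\mathrm{KL}(P\,\|\,z(p)).$$
This proves both claims on $\Delta^\circ$. Optimality of $z(p)$ extends to $\Delta$, since $V_T$ and $H_c(z(p))$ are continuous. □

Call an experiment *neutral* iff its symbol is a nonnegative rational multiple of $u$. Neutrality is preserved by independent products, and by appending random choices whose probabilities do not depend on $p$. Every nonnegative rational multiple of $u$ occurs: draw several samples with a suitable constant probability, and none otherwise.

**Lemma A.4** *Every positive experiment $f$ is refined by a neutral experiment.*

**Proof.** Take $y$, $g$, $J$, and $k$ from (AM). Let $d\ge1$ bound the degree of $g$ in $y$, and put $\rho=1/(2kd)$.

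By polynomial approximation of a left inverse of $J$, choose a polynomial matrix $B(p)$ such that $BJ$ is within $\eta$ of the identity on $\Delta$. Then choose a small $\delta>0$ and a polynomial map $y^\circ$ within $\delta^2$ of $y$ on $\Delta$. For $t\in[0,1]^k$, put
$$\tilde y(p,t)=y^\circ(p)+\delta(2t-1),\qquad \Lambda(p,t)=t-\frac{B(p)\,g(p,\tilde y(p,t))}{2\delta}.$$
Define the Nash map $t(p)$ by $\tilde y(p,t(p))=y(p)$. Its components are within $\delta/2$ of $\frac12$, and $\Lambda(p,t(p))=t(p)$.

By Taylor's formula, $g(p,\tilde y(p,t))=2\delta J(p)(t-t(p))+O(\delta^2)$. Choosing first $\eta$ and then $\delta$ small therefore makes all $\Lambda_i$ as close to $\frac12$ as we wish, uniformly on $\Delta\times[0,1]^k$. Their degree in each $t_j$ stays at most $d$.

Write $\Lambda_i=\frac{1-\rho}2+\rho\Lambda_i'$, and expand $\Lambda_i'$ in the Bernstein basis of degree $d$ in each $t_j$. The coefficients are polynomials in $p$. Since $k$ and $d$ are fixed, they too are close to $\frac12$, and so lie in $(0,1)$ on $\Delta$.

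By (P), there is an $N_0$ such that $t_i(p)$ is the probability of output $1$ in the following experiment $z^i$. With probability $1-\rho$, output a fair bit. With probability $\rho$, draw $N_0$ samples from $p$ and $d$ flips of each coin $t_j(p)$, and output a bit whose bias depends only on the results.

Let $h_j$ be the symbol of the coin $(t_j,1-t_j)$. By (3), $h(z^i)=\rho\,(N_0u+d\sum_jh_j)$. Double each $z^i$ over its output, and take the independent product. Its symbol is
$$\sum_i\big(2h(z^i)-h_i\big)=2k\rho N_0\,u+(2k\rho d-1)\sum_jh_j=\frac{N_0}{d}\,u .$$
This neutral experiment contains independent flips of all the coins $t_j$.

Finally, write all but one component of $f$ as the corresponding component of $\tilde y(p,t)$, and the last as $1$ minus their sum. These polynomials are affine in $t$, and for small $\delta$ they are positive on $\Delta\times[0,1]^k$. Substitute the flips of the coins for $t$, and apply (P). This produces $f$ from the flips, further samples from $p$, and a random choice that does not depend on $p$. □

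**Proof of Theorem 4.2.** Take a neutral refinement of $f$ and one independent sample from $p$, which defines $v$. Apply Lemma A.3 with $q_\omega=p_\omega$. □

**Proof of Theorem 4.3.** Necessity follows from Proposition 2.2. For sufficiency, choose a rational polytope $\Pi$ with $\Theta$ in its interior, and a convex open set $O$ with $\Pi\subseteq O\subseteq\Delta^\circ$ on which $f$ is Nash.

Scale the slacks of the facets of $\Pi$ by positive rationals so that they sum to $1$. They form an injective rational affine map $s$ into the hyperplane of a simplex $\Delta'$, and $s^{-1}(\Delta')=\Pi$. Let $\pi$ be an affine left inverse of $s$, let $p_0\in\Pi$, and put
$$r(p')=p_0+\frac{\pi(p')-p_0}{1+\lambda\,|p'-s\pi(p')|^2}.$$
Then $r\circ s$ is the identity. For large $\lambda$, we have $r(\Delta')\subseteq O$. Indeed, if $|p'-s\pi(p')|$ is small, then $\pi(p')\in O$ by compactness, and otherwise $r(p')$ is close to $p_0$.

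Apply Theorem 4.2 to $f\circ r$ on $\Delta'$. Multiply the state set by $\Omega$, and require that the old input have the distribution $s(p)$, where $p$ is the distribution of the new factor. These are rational linear equations. For $p\in\Pi$, the optimum is the product of $p$ with the old optimum at $s(p)$, so its output is $f(p)$. □

**Proof of Corollary 4.4.** Apply Theorem 4.3 with output $U$ and with an input $X$ that takes the values $1,\dots,k$ with probabilities $r_j/k$, and one further value otherwise. Multiply the state set by the values of $C_1,\dots,C_k$, and add the equations $Pr(X{=}j)=Pr(C_j{=}1)/k$. Translate the theory by Proposition 2.1, treating $U$ and the $C_j$ as visible. Given the biases $r_j$, the ME-model has the marginal $p_r$ on $U$. It already satisfies $KB_r$, so adding $KB_r$ does not change it. □

### A.5 CLOSED SYMBOLS

Let $\mathcal C\subseteq M$ be the cone of finite sums $\sum_ia_ih(z^i)$, with $a_i\in R_+$ and experiments $z^i$. Put
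$$I=\{\xi\in M\mid Nu\pm\xi\in\mathcal C\text{ for some }N\in\mathbb N\}.$$
This is an $R$-submodule. Indeed, if $|a|<m$ on $\Delta$ for an integer $m$, then
$$2(mNu\pm a\xi)=(m\pm a)(Nu+\xi)+(m\mp a)(Nu-\xi)\in\mathcal C.$$
By Lemma A.4 and (3), $I$ contains the symbols of all positive experiments.

We need two standard properties of $R$.

**Lemma A.5** *(i) An $\mathbb R$-linear derivation from $R$ to an $R$-module that vanishes on polynomials is zero. (ii) For $a\in R$ and $x\in\Delta$, the function $a-a(x)$ lies in the ideal generated by the $p_\omega-x_\omega$.*

**Proof.** Apply (AM) to $a\in R$. In (i), applying the derivation $\mathcal D$ to $g(p,y)=0$ gives $J\,\mathcal Dy=0$. The matrix $J^{\mathsf T}J$ is invertible over $R$, so $\mathcal Dy=0$.

In (ii), expand $g(p,y(p))-g(x,y(x))=0$. Modulo the ideal, this gives $Q\,(y-y(x))\equiv0$ for a matrix $Q$ over $R$ with $Q(x)=J(x)$. Hence $(Q^{\mathsf T}Q+|p-x|^2\,\mathrm{Id})(y-y(x))\equiv0$. This matrix is positive definite on $\Delta$, and so invertible over $R$. □

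Call a symbol $\sum_ia_i[b_i]$ *closed* iff $\sum_ia_i\,d\log b_i=0$ on $\Delta^\circ$. Every element of $\mathcal C$ is closed, because $\sum_sdz_s=0$ for every experiment.

**Lemma A.6** *There is a homomorphism $b\mapsto\langle b\rangle$ from $G$ to $I$ such that every closed symbol $\sum_ia_i[b_i]$ equals $\sum_ia_i\langle b_i\rangle$. In particular, closed symbols lie in $I$.*

**Proof.** For masses $a,b$ with $a+b\in R_+$, we have
$$(a+b)[a+b]-a[a]-b[b]=(a+b)\,h\Big(\frac a{a+b},\frac b{a+b}\Big)\in\mathcal C.\tag{4}$$
If $a,b\in R_+$, then this symbol lies in $I$. So $\mathcal Da=a[a]\bmod I$ is additive on $R_+$. It satisfies the product rule and vanishes on constants. Since $R=R_+-R_+$, it extends to an $\mathbb R$-linear derivation $\mathcal D:R\to M/I$.

A sample from $p$ together with a fair bit is a composite whose first stage is $(p_\omega/2,\,1-p_\omega/2)$. By (3), the symbol of this first stage lies in $I$. It follows that $\mathcal Dp_\omega=p_\omega[p_\omega]\bmod I$.

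For $b\in G$, extend $b$ homogeneously of degree zero, and let $e_\omega(b)=p_\omega\,\partial\log b/\partial p_\omega$. Then $e_\omega(b)\in R$ and $e_\omega(p_\nu)=\delta_{\omega\nu}-p_\omega$. Define
$$\langle b\rangle=[b]-\sum_\omega e_\omega(b)\,[p_\omega].$$
For $b\in R_+$, Lemma A.5(i) gives $\mathcal Db=\sum_\omega(\partial b/\partial p_\omega)\,\mathcal Dp_\omega$. Dividing by $b$ shows that $\langle b\rangle\in I$. Also $\langle p_\nu\rangle=-u\in I$. Finally, a closed symbol has $\sum_ia_ie_\omega(b_i)=0$ for every $\omega$, which gives the identity. □

### A.6 PURE STATES

We now know that $\mathcal C\subseteq I$, so (EHS) applies with $I_+=\mathcal C$. Fix a pure state $\varphi$.

We first attach a point to $\varphi$, as in [4]. For $a\in R$ with $0<a<1$, the state $\varphi$ is the sum of the positive functionals $\varphi(a\,\cdot)$ and $\varphi((1-a)\,\cdot)$. A positive functional that vanishes at $u$ is zero. So purity gives $\varphi(a\xi)=\chi(a)\varphi(\xi)$, where $\chi(a)=\varphi(au)$. By $\mathbb Q$-linearity, this holds for all $a\in R$.

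Thus $\chi$ is a ring homomorphism that is nonnegative on $R_+$. It therefore fixes real constants and is continuous in the supremum norm. The point $x=(\chi(p_\omega))_\omega$ lies in $\Delta$, and polynomial approximation gives $\chi(a)=a(x)$ for all $a$.

Put $\ell(b)=\varphi(\langle b\rangle)$. By Lemma A.6,
$$\varphi\Big(\sum_ia_i[b_i]\Big)=\sum_ia_i(x)\,\ell(b_i)\quad\text{for closed symbols.}\tag{5}$$
Let $\Omega_0=\{\omega\mid x_\omega=0\}$ and $\varrho(p)=|p-x|^2+\sum_{\omega\in\Omega_0}p_\omega$.

**Lemma A.7** *There is an $\mathbb R$-linear $\Gamma:R\to\mathbb R$ with the following properties:*

*(i) $\ell(z)\le\Gamma(z/z(x)-1)$ for every mass $z$ with $z(x)>0$.*

*(ii) $\Gamma(\psi)\ge0$ whenever $\psi(x)=0$ and $\psi\ge\eta\varrho$ on $\Delta$ for some $\eta>0$.*

**Proof.** For masses $z$, put $L(z)=z(x)\ell(z)$. This function is positively homogeneous, and $L(1)=0$. By (4) and (5), $L(a+b)\ge L(a)+L(b)$ for all masses with $a+b\in R_+$. So $L$ is concave on $R_+$. In every finite-dimensional subspace containing $1$, both $L$ and $\ell$ are therefore Lipschitz near $1$, and the limit
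$$\Gamma(a)=\lim_{t\downarrow0}\frac{L(1+ta)}t=\lim_{t\downarrow0}\frac{\ell(1+ta)}t$$
exists. It is positively homogeneous, and $\Gamma(1)=0$. It is additive, and hence linear, because
$$\ell(1+ta)+\ell(1+tb)=\ell(1+t(a+b)+t^2ab)=\ell(1+t(a+b))+O(t^2).$$

For every mass $z$, we have $L(1+tz)\ge tL(z)$, so $\Gamma(z)\ge L(z)$. This proves (i). It also shows that
$$\Gamma(p_\omega a)\ge0\quad\text{for }\omega\in\Omega_0,\ a\in R_+.\tag{6}$$
If $a(x)=0$, then $\ell(1-t^2a^2)=L(1+ta)+L(1-ta)\le L(2)=0$ for small $t$. Dividing by $t^2$ gives
$$\Gamma(a^2)\ge0\quad\text{for }a\in R,\ a(x)=0.\tag{7}$$

Now let $\psi$ be as in (ii). Choose $\nu\notin\Omega_0$, and let $w$ be the vector of the $p_\omega-x_\omega$ with $\omega\notin\Omega_0\cup\{\nu\}$. Together with the $p_\omega$ for $\omega\in\Omega_0$, these are affine coordinates centered at $x$. The derivatives of $\psi$ with respect to $w$ vanish at $x$. Two applications of Lemma A.5(ii) thus give
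$$\psi=w^{\mathsf T}Qw+\sum_{\omega\in\Omega_0}p_\omega b_\omega,$$
with a symmetric matrix $Q$ over $R$ and $b_\omega\in R$. The bound $\psi\ge\eta\varrho$ implies that $Q(x)$ is positive definite and that $b_\omega(x)>0$.

With $\varrho'=|w|^2+\sum_{\omega\in\Omega_0}p_\omega$, we have
$$(1+\lambda\varrho')\,\psi=w^{\mathsf T}(Q+\lambda\psi\,\mathrm{Id})\,w+\sum_{\omega\in\Omega_0}p_\omega(b_\omega+\lambda\psi).$$
Since $\psi>0$ away from $x$, a large $\lambda$ makes the matrix positive definite and the last factors positive on all of $\Delta$. Divide by $1+\lambda\varrho'$, and take the Cholesky decomposition, whose entries lie in $R$. This writes $\psi$ as a sum of terms covered by (6) and (7). □

**Lemma A.8** *Let $F=H+\Phi$, with $\Phi$ analytic near $\Delta$ and all $a_\omega=\exp(-\partial_\omega\Phi)$ in $R_+$. Suppose that $F-2\varepsilon H$ is concave for a rational $\varepsilon\in(0,\frac12)$. Then $\xi_F=-\sum_\omega p_\omega[p_\omega a_\omega]$ satisfies $\xi_F-\frac\varepsilon2u\in\mathcal C$.*

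**Proof.** By homogeneity, $\sum_\omega p_\omega\,d(\partial_\omega F)=0$. So $\xi_F$ is closed and lies in $I$. By (EHS), it suffices to prove $\varphi(\xi_F-\varepsilon u)\ge0$ for every pure state $\varphi$. Fix one, with $x$, $\ell$, and $\Gamma$ as above, and put $\alpha=1-\varepsilon$. All sums below run over $\omega\notin\Omega_0$. By (5),
$$\varphi(\xi_F-\varepsilon u)=-\sum x_\omega\big(\alpha\,\ell(p_\omega)+\ell(a_\omega)\big).$$

We compare this number with the function
$$\Psi(p)=-\sum x_\omega\big(\alpha\log p_\omega+\log a_\omega(p)\big)=\sum x_\omega\,\partial_\omega(F-\varepsilon H)(p).$$
For $p\in\Delta^\circ$, concavity gives $\sum x_\omega\partial_\omega(F-2\varepsilon H)(p)\ge(F-2\varepsilon H)(x)$. By continuity, wherever $\Psi$ is finite on $\Delta$, we obtain
$$\Psi(p)-\Psi(x)\ge\varepsilon\,\mathrm{KL}(x\,\|\,p)\ge\tfrac\varepsilon3\,\varrho(p).\tag{8}$$
The last step uses Pinsker's inequality and $\mathrm{KL}(x\|p)\ge-\log(1-p(\Omega_0))\ge p(\Omega_0)$.

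Next, we replace the logarithms by Nash functions. For $\delta>0$ and an integer $m\geq1$, put $z_\omega=p_\omega/(p_\omega+\delta)$, $b_\omega=(p_\omega+\delta)^\alpha a_\omega$, and
$$\psi=-\sum x_\omega\Big(\alpha\Big(\frac{z_\omega}{z_\omega(x)}-1\Big)+m\Big(\Big(\frac{b_\omega}{b_\omega(x)}\Big)^{1/m}-1\Big)\Big)\in R.$$
We have $\alpha\ell(p_\omega)+\ell(a_\omega)=\alpha\ell(z_\omega)+m\,\ell(b_\omega^{1/m})$. So Lemma A.7(i) gives $\varphi(\xi_F-\varepsilon u)\ge\Gamma(\psi)$. It remains to choose $\delta$ and $m$ so that Lemma A.7(ii) applies.

As $m\to\infty$, the function $\psi$ converges in $C^2(\Delta)$ to
$$\psi_\delta=-\sum x_\omega\Big(\alpha\Big(\frac{z_\omega}{z_\omega(x)}-1\Big)+\log\frac{b_\omega}{b_\omega(x)}\Big).$$
The functions $\psi$, $\psi_\delta$, and $\Psi-\Psi(x)$ all vanish at $x$ and have the same gradient there.

Let $x_{\min}$ be the least positive $x_\omega$. For $0<\tau<x_{\min}$, let $\Delta_\tau$ be the convex set of all $p\in\Delta$ with $p_\omega\ge\tau$ for all $\omega\notin\Omega_0$. For $\delta\le\tau$ and $p\in\Delta\setminus\Delta_\tau$, we have
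$$\psi_\delta(p)\ge-\alpha\,x_{\min}\log(2\tau)-O(1),$$
where the constant is independent of $\delta$ and $\tau$. Fix $\tau$ so that this bound is at least $1$.

On $\Delta_\tau$, the function $\psi_\delta$ converges in $C^2$ to $\Psi-\Psi(x)$ as $\delta\to0$. So their difference is $o(1)\,|p-x|^2$. By (8), a small $\delta$ gives $\psi_\delta\ge2\eta\varrho$ on $\Delta$ for some $\eta>0$. In the same way, a large $m$ then gives $\psi\ge\eta\varrho$. □

### A.7 PROOF OF THEOREM 4.1

*(c) implies (b).* The functions $a_\omega=\exp(-\partial_\omega\Phi)$ are analytic near $\Delta$ and algebraic on $\Delta^\circ$, so they lie in $R_+$. After decreasing $\varepsilon$, Lemma A.8 gives
$$\xi_F=\tfrac\varepsilon2u+\sum_{i=1}^kb_i\,h(z^i),\qquad b_i\in R_+.$$
Choose an integer $\lambda>\max_\Delta\sum_ib_i$, and complete the $b_i/\lambda$ to a positive experiment $y$ by one further outcome. By Lemma A.4, some neutral experiment refines $y$. Append an independent sample from $p$, and let $N_0u$ be the resulting symbol.

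On outcome $i\le k$ of $y$, run $m$ independent copies of $z^i$. By (3), the symbol becomes
$$\frac m\lambda\,\xi_F-\Big(\frac{m\varepsilon}{2\lambda}-N_0\Big)u.$$
For large $m$, the bracket is a positive rational. An independent neutral experiment then cancels the last term. Lemma A.3, with $q_\omega=p_\omega a_\omega$ and $N=m/\lambda$, gives $V_T=N\sum_\omega p_\omega\partial_\omega F=NF$ on $\Delta^\circ$, and by continuity on $\Delta$.

*(b) implies (c)* by Proposition 2.2, and *(b) implies (a)* by definition.

*(a) implies (b).* Singletons $K$ show that $V=V_T$ is defined on all of $\Delta$. Let $p\in\Delta^\circ$ with $dV_p\ne0$, which excludes at most one point. The theory selects $p$ from $\{p'\in\Delta\mid dV_p(p'-p)\le0\}$. So $p$ maximizes $F$ there, and $dF_p$ is a nonnegative multiple of $dV_p$.

Since $n\ge3$, the function $F$ is not constant on the facet $p_1=0$, as its derivative is unbounded near the boundary of this facet. Choose a relative interior point of the facet at which the derivative of $F$ along some coordinate of the facet is nonzero. Replacing this coordinate by $F$ maps a small neighborhood of the point in $\Delta$ homeomorphically onto a box, and analytically where $p_1>0$.

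In this box, $dV$ is a positive multiple of $dF$ where $p_1>0$. Hence $V=\gamma\circ F$ there, for an analytic function $\gamma$ on an open interval with $\gamma'>0$.

Approach a point $p'$ of the facet within the box along the line $p'+t(e_1-e_2)$, with $t\downarrow0$. The derivative of $F$ along this line is $-\log t+O(1)$. By Proposition 2.2, the derivative of $V$ is the logarithm of an algebraic function of $t$. By Puiseux expansion, it equals $-N(p')\log t+O(1)$ with $N(p')$ rational. Hence $\gamma'(F(p'))=N(p')$.

The continuous function $\gamma'$ thus takes only rational values on an interval. So it is a rational constant $N>0$. By analyticity and continuity, $V-NF$ is constant on $\Delta$. Rescaling the weights $c$ removes the constant. □
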